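# Optimal rates and efficiency for misspecified Harris recurrent semi-Markov models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe a semi-Markov process up to time $n$ and fit a parametric model, possibly wrong, to its embedded chain, its inter-arrival times, or both. The maximum likelihood estimator is known to be efficient for the Kullback–Leibler parameter under geometric ergodicity, a finite mean inter-arrival time and a square-integrable score. We replace these conditions by Harris recurrence and an integrable score. We find the local minimax rate at every such process, and show that maximum likelihood on complete excursions from a suitable set attains it. If the excursion sum of the score has a slowly varying truncated second moment, this estimator is also efficient, even when the variance is infinite. Return times need not be regularly varying. We give necessary and sufficient conditions for the ordinary maximum likelihood estimator to share these properties. They hold if the mean inter-arrival time is finite, and can fail otherwise, even for a bounded score.

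*AMS classification:* Primary 62M09; secondary 62F12, 62G20, 60K15.

## 1. Introduction

When a parametric model is wrong, its maximum likelihood estimator converges to the parameter with the largest Kullback–Leibler (KL) information. See Huber [13] and White [22] for independent observations, and Ogata [20] for Markov chains. For Markov chains, Greenwood and Wefelmeyer [9] show that no regular estimator of this parameter does better. Müller, Schick and Wefelmeyer [19] extend this to semi-Markov processes, with heuristic proofs. They require a stationary, geometrically ergodic embedded chain, a finite mean inter-arrival time and a square-integrable score.

Recent work weakens ergodicity assumptions but keeps the rate $n^{-1/2}$. Bouzebda and Trevezas [1] treat countable chains with square-integrable return times, and prove that a plug-in estimator based on complete cycles is efficient for derivatives of stationary means. Fan and Glynn [6] obtain efficiency under drift conditions when the driving noise is observed. Brown, Rosenthal and Zhou [2] characterize the root-$n$ central limit theorem for ergodic chains through the Poisson equation.

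For null recurrent processes, efficiency is known in correctly specified models with regularly varying return times; see [10], [11] and the limit theory of Höpfner and Löcherbach [12]. For independent observations, Dang, Lee, Song and Valiant [4] give two-point lower bounds for the mean under a first moment alone. Here we allow null recurrence, arbitrary return times and infinite variance simultaneously, on a general state space.

Let $(X_j,T_j)$, $j\ge0$, be a Markov renewal process on a countably generated space $E$, with $T_0=0$, inter-arrival times $U_j=T_j-T_{j-1}>0$, and kernel
$$S(x,dy,du)=Q(x,dy)R(x,y,du).$$
The law of $X_0$ is fixed and arbitrary. We observe $X_0$ and the transitions $e_j=(X_{j-1},X_j,U_j)$ for $j\le N=\max\{j:T_j\le n\}$.

We assume that $Q$ is *Harris recurrent*: it has a nonzero $\sigma$-finite invariant measure $\pi$, and from every state it almost surely visits every set of positive $\pi$-measure infinitely often. Put $P=\pi\otimes S$.

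As in [19], *Model Q* postulates a density $q_\vartheta$ for $Q$, *Model R* a density $r_\vartheta$ for $R$, and *Model S* both. Accordingly let $\ell_\vartheta$ be $\log q_\vartheta$, $\log r_\vartheta$, or their sum. We make the following assumption throughout.

**Assumption A.** The set $\Theta\subset\mathbb R^d$ is compact, and $\vartheta\mapsto\ell_\vartheta(e)$ is finite and continuous. There is an interior point $\vartheta_0$ such that $\sup_\vartheta|\ell_\vartheta-\ell_{\vartheta_0}|\in L_1(P)$ and $\vartheta_0$ is the only maximizer of $P[\ell_\vartheta-\ell_{\vartheta_0}]$. On a closed ball around $\vartheta_0$, the map $\vartheta\mapsto\ell_\vartheta(e)$ is twice continuously differentiable, with $\dot\ell_{\vartheta_0}$ and $\sup|\ddot\ell_\vartheta|$ in $L_1(P)$. The matrix $H=-P[\ddot\ell_{\vartheta_0}]$ is positive definite.

The *KL functional* is the maximizer $K(S)=\vartheta_0$. It does not depend on the scaling of $\pi$. Set $f=H^{-1}\dot\ell_{\vartheta_0}$, so that $P[f]=0$.

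Let $\hat\vartheta_k$ be a measurable maximizer of $\sum_{j\le k}\ell_\vartheta(e_j)$. The *ordinary* maximum likelihood estimator is $\hat\vartheta=\hat\vartheta_N$. The *stopped* estimator $\tilde\vartheta$ uses the transitions up to the last observed visit to a set $C$, specified in Section 2.

Section 2 gives a central limit theorem for a random number of excursions from $C$, without regular variation. Section 3 constructs local models by tilting the law of an excursion. In Section 4 we show that $\tilde\vartheta$ always has the optimal rate, and in Section 5 that it is efficient under a slow variation condition. Section 6 treats $\hat\vartheta$ and recovers the results of [19]. Section 7 gives examples and limitations.

## 2. Excursions and martingale approximation

By Orey's theorem [18, Theorem 5.2.1] there are a set $C$ with $0<\pi(C)<\infty$, an integer $m$ and an $\eta>0$ such that
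$$Q^m(x,\cdot)\ge\eta\,\pi(\cdot\cap C),\qquad x\in C.\tag{1}$$
Subsets of positive measure inherit this property. We normalize $\pi(C)=1$ and write $\pi_C$ for the restriction of $\pi$ to $C$.

Let $\mathbb P$ be the law of the process, and $\mathbb P_x$ and $\mathbb P_C$ its laws when started at $x$ and from $\pi_C$. Put $\mathcal F_j=\sigma(X_0,e_1,\dots,e_j)$ and $\tau=\min\{j\ge1:X_j\in C\}$. Let $\tau_0<\tau_1<\cdots$ be the indices $j\ge0$ with $X_j\in C$. The $i$th *excursion* is $(e_j:\tau_{i-1}<j\le\tau_i)$.

The kernel $Q_C$ of $(X_{\tau_i})$ preserves $\pi_C$, so the excursions are stationary under $\mathbb P_C$. Write $\Lambda$ for their marginal law and $\|\cdot\|_p$ for the norm of $L_p(\Lambda)$. If $Y$ is a function of an excursion, $Y_i$ denotes its value on the $i$th one. For $w\ge 0$ or $w\in L_1(P)$, Kac's formula [18, Theorem 10.4.9] says that
$$\Lambda[Jw]=P[w],\qquad\text{where } Jw=\sum_{j=1}^{\tau}w(e_j).\tag{2}$$

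By (1), $\bar Q=m^{-1}\sum_{k=1}^mQ_C^k\ge(\eta/m)\pi_C$. We record two consequences and a convention.

*Potential.* On centered functions in $L_p(\pi_C)$, $1\le p\le\infty$, the operator $\bar Q$ has norm at most $1-\eta/m$. Since $I-\bar Q$ is $I-Q_C$ times a polynomial in $Q_C$, the operator $\Gamma k=(I-Q_C)^{-1}(k-\pi_C[k])$ is bounded on each $L_p(\pi_C)$. For $Y\in L_2(\Lambda)$, let $\gamma$ be $\Gamma$ applied to $x\mapsto\mathbb E_xY$. Then $Y_i-\Lambda[Y]+\gamma(X_{\tau_i})-\gamma(X_{\tau_{i-1}})$ are martingale differences. Hence, for a constant $c_0$,
$$\operatorname{Var}_C\sum_{i\le k}Y_i\le c_0k\|Y\|_2^2.\tag{3}$$

*Blocks.* From $x\in C$, run a number of excursions that is uniform on $\{1,\dots,m\}$, arriving at $y$. Declare success with probability $(\eta/m)\,(d\pi_C/d\bar Q(x,\cdot))(y)$, and repeat until success. Call the stretch so obtained a *gap*. It consists of a geometric number of trials, and ends in a state with law $\pi_C$ whatever $x$ is.

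Starting at $\tau_0$, alternate gaps with *blocks* of $k$ excursions. The blocks are independent copies of the first $k$ excursions under $\mathbb P_C$. Each block ends in a state with law $\pi_C$, so the law of each gap does not depend on $k$.

*Initial law.* Let $E_*$ be a $\pi$-null set carrying the singular parts of the laws of all $X_j$. A Harris chain visits a null set only finitely often, so we may remove $E_*$ from $C$. Then the law of $X_{\tau_0}$ is a total variation limit of laws with bounded $\pi_C$-density. Almost sure statements and bounds in probability for the excursions therefore pass from $\mathbb P_C$ to $\mathbb P$. We use this without further comment.

The next lemma is a version of the martingale approximation of Gordin and Lifšic [8].

**Lemma 1.** *One can choose $C$ satisfying (1), and a function $g:E\to\mathbb R^d$ bounded on $C$, such that*
$$D(x,y,u)=f(x,y,u)+g(y)-g(x),\qquad \Xi=JD$$
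*satisfy $\Xi\in L_1(\Lambda)$ and*
$$\Lambda[\Xi\mid\mathcal F_j]=\sum_{i\le j\wedge\tau}D(e_i),\qquad j\ge0.\tag{4}$$
*In particular, $SD=0$ $\pi$-almost everywhere.*

*Proof.* Take any $C$ with (1). The function $x\mapsto\mathbb E_xJf$ is centered in $L_1(\pi_C)$ by (2). Let $g$ be its image under $\Gamma$. Then $\Xi=Jf+g(X_\tau)-g(X_0)$ is integrable with conditional mean zero given $X_0$.

These two properties pass to every subset of $C$ of positive measure. Indeed, the new variable is $\sum_{i\le\kappa}\Xi_i$, where $\kappa$ is the return time of $(X_{\tau_i})$ to the subset, and $\sum_{i\le\kappa}|\Xi_i|$ is integrable by Kac's formula.

So replace $C$ by a subset on which $g$ is bounded, and renormalize. For $x\notin C$ put $g(x)=\mathbb E_x[Jf+g(X_\tau)]$. This exists almost everywhere by (2); set $g=0$ elsewhere. The Markov property gives (4), and (2) then gives $SD=0$. ∎

We fix such a $C$ from now on. Any single state of positive $\pi$-measure will do. Let $\mathcal T=T_\tau$ be the duration of an excursion, and set
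$$a_n=\frac n{\Lambda[\mathcal T\wedge n]},\qquad \nu_n=\max\{k:T_{\tau_k}\le n\},\qquad\zeta_n=\frac{\nu_n}{a_n},$$
with $\max\emptyset=0$. The scale $a_n$ is that of Erickson's bound for renewal functions [5]. It tends to infinity by dominated convergence.

**Lemma 2.** *(a) The sequence $\zeta_n$ is asymptotically tight in $(0,\infty)$.*

*(b) Let $Y_n$ be vector-valued functions of an excursion with $\Lambda[Y_n\mid X_0]=0$. Suppose that along a subsequence*
$$a_n\Lambda[Y_nY_n^\top]\to\Sigma,\qquad a_n\Lambda[|Y_n|^4]\to0,\qquad\zeta_n\Rightarrow\zeta.$$
*Then $(\sum_{i\le\nu_n}Y_{n,i},\zeta_n)\Rightarrow(\zeta^{1/2}\xi,\zeta)$, where $\xi\sim\mathcal N(0,\Sigma)$ is independent of $\zeta$. Moreover, $\max_{i\le\nu_n+1}|Y_{n,i}|=o_p(1)$.*

*Proof.* (a) Under $\mathbb P_C$, the sum $\sum_{i\le k}(\mathcal T_i\wedge n)/n$ has mean $k/a_n$ and, by (3), variance at most $c_0k/a_n$. It exceeds $1/2$ on $\{\nu_n<k,\ T_{\tau_0}\le n/2\}$, and is at most $1$ on $\{\nu_n\ge k\}$. Apply Markov's inequality for small $k/a_n$ and Chebyshev's for large $k/a_n$.

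(b) The last claim follows from (a) and a union bound. Put $B_n(s)=\sum_{i\le sa_n}Y_{n,i}$. By (3), the conditional covariances of the summands add up to $s\Sigma+o_p(1)$. Their conditional fourth moments add up to $o_p(1)$. By the martingale invariance principle [14, VIII.3.33], $B_n$ converges in law to a Brownian motion $B$ with covariance $\Sigma$. It suffices to show that $B$ and $\zeta$ are independent in every joint subsequential limit.

Fix a continuity point $s>0$ of the law of $\zeta$ and an integer $l$. Form blocks of length $\lfloor sa_n/l\rfloor$. The sum of $Y_{n,i}$ over the $k$th block is
$$B_n(ks/l)-B_n((k-1)s/l)+o_p(1).$$
Let $A_n$ be the event that the first $l$ blocks have total duration at most $n$. The initial stretch and the first $l$ gaps have duration $O_p(1)$, whereas the duration of the last $\lfloor\varepsilon a_n\rfloor$ excursions of block $l$ tends to infinity in probability. Hence, for small $\varepsilon>0$ and up to events of vanishing probability,
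$$\{\zeta_n\ge s+\varepsilon\}\subset A_n\subset\{\zeta_n\ge s-2\varepsilon\}.$$
Thus $1_{A_n}=1\{\zeta_n>s\}+o_p(1)$.

The blocks are i.i.d., and $A_n$ is a symmetric function of the first $l$. So the joint law of $1\{\zeta>s\}$ and the first $l$ increments of $B$ on the grid of mesh $s/l$ is invariant under permutations of these increments, and the later increments are independent of all of them. Letting $l\to\infty$ shows that $\Pr(\zeta>s\mid B)$ depends only on $B|_{[0,s]}$.

We claim that it depends only on $B(s)$; compare Kallenberg [16]. Let $h$ be a step function on one of these grids of $[0,s)$, with average $\bar h$. Then $h_k(t)=h(kt\bmod s)$ is a permutation of $h$ on a finer grid. With $I_k=\int_0^s(h_k-\bar h)^\top dB$ we get
$$\mathbb E\big[1\{\zeta>s\}e^{\mathrm i\int_0^sh^\top dB}\big]=\mathbb E\big[1\{\zeta>s\}e^{\mathrm i\bar h^\top B(s)}e^{\mathrm iI_k}\big].$$
The Gaussian variables $I_k$ have a common law. They are asymptotically independent of $B$, because $h_k-\bar h\to0$ weakly in $L_2$. The right side therefore tends to $\mathbb E[1\{\zeta>s\}e^{\mathrm i\bar h^\top B(s)}]\,\mathbb E[e^{\mathrm iI_1}]$. Since $I_1$ is independent of $B(s)$, this equals
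$$\mathbb E\big[p_s(B(s))e^{\mathrm i\int_0^s h^\top dB}\big],\qquad p_s(B(s))=\Pr(\zeta>s\mid B(s)).$$
These exponentials are total in $L_2(\sigma(B|_{[0,s]}))$, so $\Pr(\zeta>s\mid B)=p_s(B(s))$.

For continuity points $s<t$ we now have $p_s(B(s))\ge p_t(B(t))$ almost surely. The law of $(B(s),B(t))$ is equivalent to the product of its marginals. Integrating out the second variable gives $p_s(B(s))\ge\Pr(\zeta>t)$. Let $t\downarrow s$ and compare expectations to obtain $p_s(B(s))=\Pr(\zeta>s)$. This proves independence. ∎

## 3. Local models

Without a rate of ergodicity, a small change of $S$ can change $\pi$ so much that the KL functional is undefined. We therefore perturb $\Lambda$, and pass to the kernel with the same expected transition counts. For countable chains, this passage (from the empirical cycle law) and the projection $\Pi$ below appear in [1]. To handle infinite variance we need $\Pi$ beyond $L_2$.

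The tangent space of the nonparametric model is $\mathcal H=\{v\in L_2(P):Sv=0\}$, the space $V\oplus W$ of [19]. By (2) and orthogonality of martingale differences, $J$ is an isometry from $\mathcal H$ into $L_2(\Lambda)$. Let $\Pi$ be the orthogonal projection onto $J\mathcal H$. It annihilates functions of $X_0$.

We use Burkholder's inequality [3]: for $1<p<\infty$, a martingale started at zero and its square function have comparable $L_p$ norms, with constants depending only on $p$.

**Lemma 3.** *Let $\psi\in L_4(\Lambda)$ and $\Pi\psi=Jv$ with $v\in\mathcal H$. Then, for a universal constant $c_1$,*
$$\|Jv\|_4^4+\|J(v^2)\|_2^2\le c_1\|\psi\|_4^4.\tag{5}$$
*If $\Xi\in L_{4/3}(\Lambda)$, then $\Lambda[\Xi\,\Pi\psi]=\Lambda[\Xi\psi]$.*

*Proof.* Let $d_j=\Lambda[\psi\mid\mathcal F_j]-\Lambda[\psi\mid\mathcal F_{j-1}]$. For $w\in L_2(P)$,
$$P[vw]=\Lambda[\psi J(w-Sw)]=\Lambda\Big[\sum_{j\le\tau}d_jw(e_j)\Big].$$
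Take $w=vG$ with $G\ge0$ bounded, and apply the Cauchy–Schwarz inequality. By monotone convergence we obtain, for all $G\ge0$,
$$P[v^2G]\le\Lambda\Big[\sum_{j\le\tau}d_j^2G(e_j)\Big].\tag{6}$$

For $0\le k\le v^2$ put $G_k(x,y,u)=k(x,y,u)+1_{C^c}(y)\mathbb E_yJk$. On $\{j\le\tau\}$,
$$G_k(e_j)=\Lambda\Big[\sum_{i=j}^\tau k(e_i)\Bigm|\mathcal F_j\Big]\le\Lambda[Jk\mid\mathcal F_j].$$
Expand the square, and use (6) and Doob's inequality:
$$\|Jk\|_2^2\le2P[kG_k]\le2\Lambda\Big[\sum_{j\le\tau} d_j^2G_k(e_j)\Big]\le4\Big\|\sum_j d_j^2\Big\|_2\|Jk\|_2 .$$
For $k=v^21\{G_{v^2}\le M\}$ we have $P[kG_k]\le MP[v^2]<\infty$, so we may cancel $\|Jk\|_2$. Since $G_{v^2}$ is finite $P$-almost everywhere, letting $M\to\infty$ gives $\|J(v^2)\|_2\le4\|\sum d_j^2\|_2$. Burkholder's inequality, applied to $\psi$ and to $Jv$, yields (5).

The asserted identity holds with any element of $J\mathcal H$ in place of $\Xi$. By (5) and Hölder's inequality, it remains to approximate each component of $\Xi$ in $L_{4/3}$ by such elements.

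By (4) and Burkholder's inequality, $(J|D|^2)^{1/2}\in L_{4/3}(\Lambda)$. In particular $S|D|^{4/3}<\infty$ almost everywhere. Choose sets $A_k$ increasing to $E$ up to a null set, with $w_k=1_{A_k}(x)D\in L_{4/3}(P)$. Burkholder's inequality and dominated convergence give $Jw_k\to\Xi$ in $L_{4/3}$.

Each $w_k$ is the $L_{4/3}(P)$-limit of its conditionally centered truncations, which lie in $\mathcal H^d$. This suffices, because for $Sw=0$,
$$\|Jw\|_{4/3}^{4/3}\le\text{const}\cdot\Lambda[(J|w|^2)^{2/3}]\le\text{const}\cdot P[|w|^{4/3}].\qquad∎$$

Call a bounded function $\psi$ of an excursion *balanced* if $\Lambda[\psi k(X_0)]=\Lambda[\psi k(X_\tau)]$ for all bounded $k$.

Every bounded $Y$ can be balanced as follows. Put $h=Y-\Lambda[Y\mid X_0]$, define $\beta$ on $C$ by
$$\pi_C[\beta k]=\Lambda[h\,(\Gamma k)(X_\tau)],\qquad k\in L_1(\pi_C),$$
and set $\mathcal BY=h+\beta(X_0)$. This is balanced because $\pi_C[\beta(k-Q_Ck)]=\Lambda[hk(X_\tau)]$. Since $\Gamma$ is bounded on $L_1$ and $L_2$, and $\mathcal BY-Y$ is a function of $X_0$,
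$$\|\mathcal BY\|_p\le c_2\|Y\|_p\quad(p=2,\infty),\qquad \Pi\mathcal BY=\Pi Y,\qquad\Lambda[\Xi\,\mathcal BY]=\Lambda[\Xi Y].\tag{7}$$

Let $\psi$ be balanced with $\|\psi\|_\infty\le1/2$. The measure $P_\psi[w]=\Lambda[(1+\psi)Jw]$ has the form $(1+\phi)P$ with $|\phi|\le\|\psi\|_\infty$. Choose $\phi=0$ for $x\in E_*$, and put
$$v=\phi-S\phi,\qquad\tilde v=\frac v{1+S\phi},\qquad S_\psi=(1+\tilde v)S .$$
Then $S_\psi$ is a Markov kernel, and $1/3\le1+\tilde v\le3$. A subscript $\psi$ will refer to this kernel, with the law of $X_0$ unchanged.

**Lemma 4.** *We have $v\in\mathcal H$ and $Jv=\Pi\psi$. For a suitable version of $\phi$, the kernel $Q_\psi$ is Harris recurrent with invariant measure $\pi_\psi=(1+S\phi)\pi$, and $\pi_\psi\otimes S_\psi=P_\psi$.*

*Proof.* Write $\Pi\psi=Jv'$. For $w\in\mathcal H\cap L_1(P)$ we have $P[vw]=\Lambda[\psi Jw]=P[v'w]$. Taking $w=1_A(x)(v-v')$ with $\pi(A)<\infty$ gives $v=v'$.

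The identity $\pi_\psi\otimes S_\psi=P_\psi$ is immediate. Since $J(k(y)-k(x))=k(X_\tau)-k(X_0)$, balance shows that the $x$- and $y$-marginals of $P_\psi$ agree. So $\pi_\psi$ is invariant.

Iterating $\pi_\psi=1_C\pi_\psi+1_{C^c}(\pi_\psi Q_\psi)$ gives
$$\int_C\pi_\psi(dx)\,\mathbb E_{\psi,x}\sum_{j=0}^{\tau-1}S\tilde v^2(X_j)\le\pi_\psi[S\tilde v^2]\le2\|\psi\|_2^2.\tag{8}$$
Also $S[(1+\tilde v)\log(1+\tilde v)]\le S\tilde v^2$. Thus, for almost every $x\in C$, the relative entropy of $\mathbb P_{\psi,x}$ with respect to $\mathbb P_x$ on $\mathcal F_{\tau\wedge l}$ is bounded in $l$. As $\mathbb P_x(\tau>l)\to0$, this forces $\mathbb P_{\psi,x}(\tau>l)\to0$. By invariance of $\pi_\psi$, the exceptional null set is avoided from almost every starting point.

Hence the set $E_0$ of states from which $Q_\psi$ almost surely visits $C$ infinitely often is nonempty. It is absorbing for $Q_\psi$, hence for $Q$, so $\pi(E_0^c)=0$. Reset $\phi=0$ for $x\notin E_0$. Now $C$ is visited infinitely often from every state. Finally, $Q_\psi$ satisfies (1) with $3^{-m}\eta$ in place of $\eta$, so it is Harris recurrent. ∎

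Our neighborhoods of $S$ are indexed by
$$\Psi_n(c)=\{\psi\text{ balanced}:\ \|\psi\|_\infty\le1/2,\ \|\psi\|_2^2\le c/a_n\}.$$
For $\psi_n\in\Psi_n(c)$, the likelihood ratio on $\mathcal F_{\tau_k}$ is $L_n(k)=\prod_{j\le\tau_k}(1+\tilde v_n(e_j))$.

The observations are measurable with respect to $\mathcal F_{\sigma_n}$, where $\sigma_n=\tau_{\nu_n+1}$ is a stopping time. We work on this larger $\sigma$-field, on which the likelihood ratio is $L_n=L_n(\nu_n+1)$. Lower bounds proved there apply to all estimators.

Since $P[\tilde v_n^2]\to0$ and $\tilde v_n=0$ for $x\in E_*$, we have $L_n(0)=1+o_p(1)$. Moreover, $|\log(1+z)-z|\le z^2$ for $z\ge-2/3$, so Doob's inequality gives
$$\mathbb E_C\max_{k\le l}|\log L_n(k)|\le4l^{1/2}\|\psi_n\|_2+4l\|\psi_n\|_2^2.\tag{9}$$

**Lemma 5.** *If $\psi_n\in\Psi_n(c)$, then $\mathbb P_{\psi_n}$ is contiguous to $\mathbb P$ on $\mathcal F_{\sigma_n}$.*

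*Proof.* First fix $s$ and let $k=\lceil sa_n\rceil$. Let $\kappa_n(x)$ be the relative entropy of $\mathbb P_{\psi_n,x}$ with respect to $\mathbb P_x$ on the first $k$ excursions. By (8) and stationarity, $\pi_C[\kappa_n]\le4k\|\psi_n\|_2^2=O(1)$. So $\kappa_n(X_{\tau_0})$ is tight under $\mathbb P$.

By Scheffé's lemma, $\mathbb P_{\psi_n}\to\mathbb P$ in total variation on $\mathcal F_{\tau_0}$. Hence $\kappa_n(X_{\tau_0})$ and $L_n(0)$ are also tight under $\mathbb P_{\psi_n}$. Under this law, the conditional mean of $\log^+(L_n(k)/L_n(0))$ given $\mathcal F_{\tau_0}$ is at most $\kappa_n(X_{\tau_0})+1$. So $L_n(k)$ is tight under $\mathbb P_{\psi_n}$, which is contiguity on $\mathcal F_{\tau_k}$.

It remains to show that $\zeta_n=O_p(1)$ under $\mathbb P_{\psi_n}$. By Lemma 2(a), choose $s$ so that the first $k$ excursions last longer than $n$ with $\mathbb P_C$-probability at least $1/2$. By (9), this event has probability at least some fixed $p>0$ under $S_{\psi_n}$ started from $\pi_C$.

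The block construction applies to $S_{\psi_n}$, with constant $3^{-m}\eta$ and blocks started from $\pi_C$. Hence $\limsup_n\mathbb P_{\psi_n}(\nu_n>(l+1)k)\le(1-p)^l$ for every $l$. ∎

## 4. The optimal rate

We first expand the estimators. The stopped estimator is $\tilde\vartheta=\hat\vartheta_{\tau_{\nu_n}}$, defined arbitrarily if $\nu_n=0$. Let $k=\tau_{\nu_n}$ or $k=N$. By (2), (3) and the ergodic theorem, $\nu_n^{-1}\sum_{j\le k}w(e_j)\to P[w]$ almost surely for finite $w\in L_1(P)$.

Under Assumption A, the classes $\{\ell_\vartheta-\ell_{\vartheta_0}\}$ and $\{\ddot\ell_\vartheta\}$ are continuous in a compact parameter and have integrable envelopes. So they have finite $L_1(P)$-bracketing numbers, and the convergence is uniform over them. Hence $\hat\vartheta_k\to\vartheta_0$, and expanding the likelihood equation gives
$$\hat\vartheta_k-\vartheta_0=(I+o_p(1))\,\nu_n^{-1}\sum_{j\le k}f(e_j).\tag{10}$$
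Since $g$ is bounded on $C$,
$$\tilde\vartheta-\vartheta_0=(I+o_p(1))\,\nu_n^{-1}\Big(\sum_{i\le\nu_n}\Xi_i+O_p(1)\Big).\tag{11}$$

The functional is expanded in the same way. If $\psi_n\in\Psi_n(c)$, then $\Lambda[|\psi_n|Jw]\to0$ for every integrable envelope $w$. So $P_{\psi_n}\to P$ uniformly over the same two classes. For large $n$ the maximizer $K(S_{\psi_n})$ is therefore unique, and
$$K(S_{\psi_n})-\vartheta_0=(I+o(1))P_{\psi_n}[f]=(I+o(1))\Lambda[\psi_n\Xi].\tag{12}$$
The last step uses balance.

If $\Xi=0$, then (11) gives an error $O_p(1/a_n)$. We exclude this degenerate case. Define $b_n$ and $\delta_n$ by
$$a_n\Lambda\Big[\frac{|\Xi|^2}{b_n^2}\wedge\frac{|\Xi|}{b_n}\Big]=1,\qquad\delta_n=\frac{b_n}{a_n}.\tag{13}$$
Thus $b_n$ is the $K$-function of Klass [17] at $a_n$. By dominated and monotone convergence,
$$b_n\to\infty,\qquad\delta_n\to0,\qquad a_n\delta_n^2=b_n^2/a_n\to\Lambda[|\Xi|^2]\in(0,\infty].\tag{14}$$

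**Theorem 1.** *Let $Q$ be Harris recurrent, let Assumption A hold, and let $c>0$.*

*(a) For every sequence $\psi_n\in\Psi_n(c)$, we have $\tilde\vartheta-K(S_{\psi_n})=O_p(\delta_n)$ under $\mathbb P_{\psi_n}$.*

*(b) For every $\alpha<1/2$ there are $\varepsilon>0$ and $\psi_n\in\Psi_n(c)$ such that every estimator $\vartheta^*$ satisfies*
$$\liminf_n\max_{\psi\in\{0,\psi_n\}}\mathbb P_\psi\big(|\vartheta^*-K(S_\psi)|>\varepsilon\delta_n\big)\ge\alpha.$$

*Proof.* (a) Split $\Xi$ at $|\Xi|=b_n$ and center both parts given $X_0$. Doob's inequality and (13) give
$$\mathbb E_C\max_{k\le sa_n}\Big|\sum_{i\le k}\Xi_i\Big|\le2(s^{1/2}+s)b_n.$$
By (11) and Lemma 2(a), $\tilde\vartheta-\vartheta_0=O_p(\delta_n)$ under $\mathbb P$. By Lemma 5 this also holds under $\mathbb P_{\psi_n}$. The same splitting gives $|\Lambda[\psi_n\Xi]|\le(c^{1/2}+1/2)\delta_n$. Now use (12).

(b) Put $Z_n=\Xi/(b_n\vee|\Xi|)$. Then $|Z_n|\le1$, and by (13), $\Lambda[|Z_n|^2]\le1/a_n$ and $\Lambda[Z_n^\top\Xi]=\delta_n$. Hence some component $Z_n'$ of $Z_n$ satisfies $|\Lambda[Z_n'\Xi]|\ge\delta_n/d$.

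Let $\psi_n=\gamma\mathcal BZ_n'$. For small $\gamma>0$, (7) gives $\psi_n\in\Psi_n(c)$, and (9) with Lemma 2(a) gives $\liminf\mathbb E[1\wedge L_n]\ge2\alpha$. With $\varepsilon=\gamma/(3d)$, (7) and (12) show that eventually $|K(S_{\psi_n})-\vartheta_0|>2\varepsilon\delta_n$. The two error probabilities then add up to at least $\mathbb E[1\wedge L_n]$. ∎

## 5. Efficient estimators

In this section we assume that
$$\mu_2(t)=\Lambda[|\Xi|^2;|\Xi|\le t]\quad\text{is slowly varying at infinity.}\tag{G}$$
This includes $\Xi\in L_2(\Lambda)$. If $d=1$ and $C$ is a single state, the $\Xi_i$ are i.i.d., and (G) is the classical necessary and sufficient condition for their normed sums to be asymptotically normal [7, XVII.5].

Summing over the shells $2^kt<|\Xi|\le2^{k+1}t$ shows that
$$\Lambda[|\Xi|^p;|\Xi|>t]=o(t^{p-2}\mu_2(t)),\qquad0\le p<2.$$
In particular $\Xi\in L_{4/3}(\Lambda)$. By (13), the matrix
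$$\Sigma_n=a_nb_n^{-2}\Lambda[\Xi\Xi^\top;|\Xi|\le b_n]$$
has trace tending to one. If $\varepsilon_n\to0$ slowly enough, then $\mu_2(\varepsilon_nb_n)/\mu_2(b_n)\to1$ and
$$a_n\Lambda[|\Xi/b_n|^p;|\Xi|>\varepsilon_nb_n]\to0,\qquad p=1,\ 4/3.\tag{15}$$

Let $Y_n$ be $(\Xi/b_n)1\{|\Xi|\le\varepsilon_nb_n\}$ minus its conditional mean given $X_0$. This conditional mean is bounded by $\varepsilon_n$, and has $L_1$ norm $o(1/a_n)$ by (4) and (15). Hence, for $p=1$ and $p=4/3$,
$$|Y_n|\le2\varepsilon_n,\qquad a_n\Lambda[Y_nY_n^\top]-\Sigma_n\to0,\qquad a_n\|\Xi/b_n-Y_n\|_p^p\to0.\tag{16}$$

Call a sequence of balanced functions *local* if $\|\psi_n\|_\infty\to0$ and $\|\psi_n\|_2^2=O(1/a_n)$. Local sequences reach the whole tangent space: for $v\in\mathcal H$, the choice $\psi_n=a_n^{-1/2}\mathcal B(Jv\,1\{|Jv|\le a_n^{1/4}\})$ gives $a_n^{1/2}\tilde v_n\to v$ in $L_2(P)$. The least favorable local sequences will be
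$$\psi_{nt}=\mathcal B(t^\top Y_n),\qquad t\in\mathbb R^d.$$
Write $\mathbb P_{nt}$ and $K_{nt}$ for the corresponding laws and KL parameters.

Without regular variation, $\zeta_n$ need not converge in law. We therefore work along subsequences. Every subsequence has a further one of the kind required below.

**Theorem 2.** *Assume (G), and let $\zeta_n\Rightarrow\zeta$ and $\Sigma_n\to\Sigma$ along a subsequence. Let $\xi\sim\mathcal N(0,\Sigma)$ be independent of $\zeta$. Along this subsequence the following hold.*

*(a) (Regularity.) For every local sequence, under $\mathbb P_{\psi_n}$,*
$$\big(\delta_n^{-1}(\tilde\vartheta-K(S_{\psi_n})),\zeta_n\big)\Rightarrow(\zeta^{-1/2}\xi,\zeta).$$

*(b) (Convolution.) Let $\vartheta^*$ be an estimator such that $(\delta_n^{-1}(\vartheta^*-K_{nt}),\zeta_n)$ has a limit law under $\mathbb P_{nt}$ that does not depend on $t$. Then this is the law of $(\zeta^{-1/2}\xi+A,\zeta)$ for a random vector $A$ such that $\xi$ is independent of $(A,\zeta)$. It equals the limit in (a) if and only if $\vartheta^*-\tilde\vartheta=o_p(\delta_n)$.*

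*(c) (Minimax bound.) Let $\rho\ge0$ be bounded and uniformly continuous, with convex symmetric sublevel sets. Then every estimator $\vartheta^*$ satisfies*
$$\sup_{F\subset\mathbb R^d\text{ finite}}\ \liminf_n\ \max_{t\in F}\ \mathbb E_{nt}\,\rho\big(\delta_n^{-1}(\vartheta^*-K_{nt})\big)\ge\mathbb E\rho(\zeta^{-1/2}\xi),$$
*and $\tilde\vartheta$ attains equality.*

*Proof.* (a) Put $\Delta_n=\sum_{i\le\nu_n}Y_{n,i}$. By (11) and (16),
$$\delta_n^{-1}(\tilde\vartheta-\vartheta_0)=\Delta_n/\zeta_n+o_p(1).\tag{17}$$

Let $\psi_n$ be local and $V_n=\Pi\psi_n=Jv_n$. By (5), $\|V_n\|_4^4$ and $\|J(v_n^2)\|_2^2$ are $o(1/a_n)$. By (3) and monotonicity in $s$,
$$\sum_{i\le sa_n}(J(v_n^2))_i=sa_n\|V_n\|_2^2+o_p(1)$$
locally uniformly in $s$. Also $\tilde v_n=(1+o(1))v_n$ and $v_n\to0$ uniformly, and $\tilde v_n-v_n\in\mathcal H$ has squared norm $o(1/a_n)$. Expanding the logarithm and using Doob's inequality, we obtain
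$$\log L_n=\sum_{i\le\nu_n}V_{n,i}-\tfrac12\zeta_na_n\|V_n\|_2^2+o_p(1).\tag{18}$$

By (12) and Lemma 3,
$$\delta_n^{-1}(K(S_{\psi_n})-\vartheta_0)=a_n\Lambda[V_n\Xi/b_n]+o(1)=a_n\Lambda[V_nY_n]+o(1).\tag{19}$$
The last step is Hölder's inequality with exponents $4$ and $4/3$, together with (16).

Pass to a further subsequence on which $a_n\|V_n\|_2^2\to\gamma^2$ and $a_n\Lambda[V_nY_n]\to\kappa$. Lemma 2 applies to the vector $(Y_n,V_n)$ and gives
$$(\Delta_n,\log L_n,\zeta_n)\Rightarrow(\zeta^{1/2}\xi,\ \zeta^{1/2}\xi'-\zeta\gamma^2/2,\ \zeta).$$
Here $(\xi,\xi')$ is centered normal and independent of $\zeta$, with $\operatorname{Var}\xi'=\gamma^2$ and $\operatorname{Cov}(\xi,\xi')=\kappa$. Le Cam's third lemma [21, Theorem 6.6] yields $(\Delta_n,\zeta_n)\Rightarrow(\zeta^{1/2}\xi+\zeta\kappa,\zeta)$ under $\mathbb P_{\psi_n}$. With (17) and (19) this proves (a).

Now take $\psi_n=\psi_{nt}$, so that $V_n=\Pi(t^\top Y_n)$. By (7), (12) and (16), the left side of (19) tends to $\Sigma t$. Therefore
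$$a_n\|V_n\|_2^2=a_n\Lambda[V_n\,t^\top Y_n]\to t^\top\Sigma t,$$
and Pythagoras' theorem gives $a_n\|V_n-t^\top Y_n\|_2^2\to0$. So (18) and (19) become
$$\log L_{nt}=t^\top\Delta_n-\tfrac12\zeta_nt^\top\Sigma t+o_p(1),\qquad\delta_n^{-1}(K_{nt}-\vartheta_0)\to\Sigma t.\tag{20}$$
This is local asymptotic mixed normality. Parts (b) and (c) follow from it by classical arguments; see Jeganathan [15]. We include them because $\Sigma$ may be singular. Write $\Delta=\zeta^{1/2}\xi$ and $L_t=\exp(t^\top\Delta-\zeta t^\top\Sigma t/2)$.

(b) We use Bickel's characteristic function argument. Along a further subsequence, $(\delta_n^{-1}(\vartheta^*-\tilde\vartheta),\Delta_n,\zeta_n)\Rightarrow(A,\Delta,\zeta)$ under $\mathbb P$. By the hypothesis and the third lemma,
$$\mathbb E[e^{\mathrm iu^\top(A+\Delta/\zeta-\Sigma t)}L_t\mid\zeta]=\mathbb E[e^{\mathrm iu^\top(A+\Delta/\zeta)}\mid\zeta].$$
For almost every value of $\zeta$ this holds for all rational $t$ and $u$. It extends to real $u$ and complex $t$, since the left side is continuous in $u$ and entire in $t$.

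Take $t=\mathrm i(w-u)/\zeta$. We find that $\mathbb E[e^{\mathrm iu^\top A+\mathrm iw^\top\Delta/\zeta}\mid\zeta]$ equals $e^{-w^\top\Sigma w/(2\zeta)}$ times a function of $(u,\zeta)$. Hence $\xi$ is independent of $(A,\zeta)$. The two limit laws agree exactly when $\mathbb E[e^{\mathrm iu^\top A}\mid\zeta]=1$ for all $u$, that is, when $A=0$. This applies to every subsequential limit $A$, which proves the last claim.

(c) For a probability measure $p$ on $\mathbb R^d$ put
$$\beta(p)=\mathbb E\inf_z\int L_t\,\rho(z-\Sigma t)\,p(dt).$$
Suppose $p$ has finite support $F$. The maximum over $F$ dominates the $p$-average, so by (20) and Fatou's lemma its lower limit is at least $\beta(p)$. The map $t\mapsto L_t$ is $L_1$-continuous and $\rho$ is uniformly continuous. Discretizing, we see that the left side in (c) is at least $\beta(p)$ for every $p$.

For $p=\mathcal N(0,\lambda I)$, the measure $L_t\,p(dt)$ is proportional to a normal law with covariance $(\zeta\Sigma+I/\lambda)^{-1}$. By Anderson's lemma [21, Lemma 8.5], the infimum is attained at the mean of $\Sigma t$ under this law. Since $\mathbb E[L_t\mid\zeta]=1$,
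$$\beta(p)=\mathbb E\int\rho\;d\mathcal N\big(0,\Sigma(\zeta\Sigma+I/\lambda)^{-1}\Sigma\big).$$
This tends to $\mathbb E\rho(\zeta^{-1/2}\xi)$ as $\lambda\to\infty$. Equality for $\tilde\vartheta$ follows from (a). ∎

## 6. Models Q, R and S

The estimators of [19] also use the last, incomplete excursion. We now determine when this is harmless. Put $G=\max_{0\le j<\tau}|g(X_j)|$.

**Theorem 3.** *(a) Theorem 1(a) holds for $\hat\vartheta$ if and only if $g(X_N)=O_p(b_n)$.*

*(b) Assume (G). Theorem 2(a) holds for $\hat\vartheta$, along all subsequences considered there, if and only if $g(X_N)=o_p(b_n)$.*

*(c) We have $g(X_N)=o_p(b_n)$ if $\int u\,dP<\infty$, and also if $\Lambda(G>t)=o(t^{-2})$.*

*Proof.* Let $M^*$ be the maximal modulus of the martingale (4). Doob's inequality gives $\Lambda(M^*>2t)\le t^{-1}\Lambda[|\Xi|;|\Xi|>t]$. By a union bound, Lemma 2(a) and (13), $\max_{i\le\nu_n+1}M_i^*=O_p(b_n)$. Under (G) this maximum is $o_p(b_n)$ by (15).

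By (10),
$$\hat\vartheta-\vartheta_0=(I+o_p(1))\,\nu_n^{-1}\Big(\sum_{i\le\nu_n}\Xi_i-g(X_N)+R_n\Big),\tag{21}$$
where $|R_n|\le M^*_{\nu_n+1}+O_p(1)$. So $\hat\vartheta-\vartheta_0=O_p(\delta_n)$ if and only if $g(X_N)=O_p(b_n)$. Under (G), comparison with (11) shows that $\hat\vartheta-\tilde\vartheta=o_p(\delta_n)$ if and only if $g(X_N)=o_p(b_n)$. Now (a) follows from Lemma 5 and (12), and (b) from Lemma 5 and Theorem 2(b).

The second case of (c) follows from a union bound, since $a_n=O(b_n^2)$. In the first case $\Lambda[\mathcal T]=\int u\,dP<\infty$, and we show that $g(X_N)$ is tight.

Fix $l>0$, and call an excursion *bad* if $G>M$. Let $I(t)$ indicate that the time interval of a bad excursion meets $[t,t+l+1]$. Under $\mathbb P_C$, the processes $I(\mathcal T_1+\cdot)$ and $I(\cdot)$ have the same law. Splitting $\int_0^{t+\mathcal T_1}I$ once at $t$ and once at $\mathcal T_1$ gives
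$$\mathbb E_C\int_0^{\mathcal T_1}I(t+s)\,ds=\mathbb E_C\int_0^{\mathcal T_1}I(s)\,ds.$$
The right side tends to zero as $M\to\infty$, by dominated convergence.

Let $A_t$ be the event that a bad excursion meets $[t+1,t+l+1]$. The left side is at least $\mathbb E_C[\mathcal T_1\wedge1;A_t]$. Since $\mathcal T_1>0$, it follows that $\sup_t\mathbb P_C(A_t)\to0$ as $M\to\infty$. On $\{T_{\tau_0}\le l,\ |g(X_N)|>M\}$, the event $A_{n-l-1}$ occurs for the process after $\tau_0$. Let $M\to\infty$ and then $l\to\infty$. ∎

Next we identify the case of the classical rate.

**Corollary.** *The following are equivalent.*

*(i) $\Xi\in L_2(\Lambda)$.*

*(ii) $D_0=f+g_0(y)-g_0(x)$ lies in $\mathcal H^d$ for some measurable $g_0:E\to\mathbb R^d$.*

*(iii) Some estimator has error $O_p(a_n^{-1/2})$ along all sequences $\psi_n\in\Psi_n(1)$.*

*In this case $D=D_0$. For every local sequence, and without passing to subsequences,*
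$$\nu_n^{1/2}(\tilde\vartheta-K(S_{\psi_n}))\Rightarrow\mathcal N(0,P[DD^\top])\quad\text{under }\mathbb P_{\psi_n}.$$

*Proof.* Theorem 1 and (14) show that (i) and (iii) are equivalent. Under (i), (2) and (4) give $P[DD^\top]=\Lambda[\Xi\Xi^\top]$, so (ii) holds with $g_0=g$.

Assume (ii), and put $h=g-g_0$. Then $h(X_\tau)-h(X_0)=\Xi-JD_0$ is integrable with conditional mean zero. So $h(X_{\tau_k})-h(X_0)$ is $\mathbb P_C$-integrable for each $k$, and $\bar Q\ge(\eta/m)\pi_C$ gives $h\in L_1(\pi_C)$. Hence $Q_Ch=h$, and $h$ is almost everywhere constant on $C$. Thus $\Xi=JD_0\in L_2(\Lambda)$, and $D=D_0$ because $J$ is an isometry.

Finally, $\Sigma_n\to\Lambda[\Xi\Xi^\top]/\Lambda[|\Xi|^2]$. So Theorem 2(a) and (14) give the stated limit along a further subsequence of every subsequence. ∎

Suppose, as in [19], that $Q$ is geometrically ergodic in $L_2$ and $f\in L_2(P)$. Then (ii) holds with $g_0=\sum_{i\ge0}Q^iSf\in L_2(\pi)$. Up to normalization, the pair $(RD,\,f-Rf)$ is the influence function found there. Its second component vanishes in Model Q.

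In this situation $g-g_0$ is constant, so $G\in L_2(\Lambda)$ by (2). By Theorem 3, $\hat\vartheta$ is efficient in all three misspecified models, whatever the initial law and the inter-arrival times are.

The correctly specified case extends as well. Let $Q$ be only Harris recurrent, and suppose the model holds at $\vartheta_0$ with the usual identities $S\dot\ell_{\vartheta_0}=0$ and $P[\dot\ell_{\vartheta_0}\dot\ell_{\vartheta_0}^\top]=H$. Then we can take $g=0$, and we have $b_n^2/a_n\to\operatorname{tr}H^{-1}$ and $\Sigma=H^{-1}/\operatorname{tr}H^{-1}$.

Keep the nuisance kernel, if any, fixed, and move the parameter to $\vartheta_0+\delta_n\Sigma t$. The log-likelihood ratio is
$$\sum_{j\le\sigma_n}(\ell_{\vartheta_0+\delta_n\Sigma t}-\ell_{\vartheta_0})(e_j).$$
Taylor's formula and the uniform convergence in Section 4 show that it satisfies (20). So Theorem 2 holds for these alternatives with the same proof, and $\hat\vartheta$ is efficient within the model.

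## 7. Remarks

The first two remarks use the following chain. From state $0$ it jumps to $(\kappa,\epsilon,1)$, where $\epsilon$ is a fair sign and $\kappa$ is an independent positive integer with $\Pr(\kappa\ge k)=k^{-\alpha}$, $\alpha>1$. It then runs through $(\kappa,\epsilon,l)$, $l=1,\dots,2\kappa+1$, and returns to $0$. This chain is positive recurrent. Take $C=\{0\}$.

Give each state a mark $h\in\{-1,0,1\}$, with $h(0)=0$. Fit Model Q with
$$q_\vartheta(x,y)=\frac{3e^{\vartheta h(y)}}{1+2\cosh\vartheta},\qquad|\vartheta|\le1,$$
relative to a probability measure that makes the mark uniform. In both examples $\vartheta_0=0$, and $f$ is a multiple of $h(y)$, hence bounded.

**1.** Let $h(k,\epsilon,l)=\epsilon$ and $U_j=1$. Then $\Xi$ is a multiple of $\epsilon(2\kappa+1)$. The optimal rate is $n^{-1/2}$ for $\alpha>2$, it is $(\log n/n)^{1/2}$ for $\alpha=2$, and it is $n^{1/\alpha-1}$ for $\alpha<2$. The ordinary estimator attains it in all cases. It is efficient for $\alpha\ge2$, although for $\alpha=2$ no square-integrable influence function exists.

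**2.** With an infinite mean inter-arrival time, the ordinary estimator can miss even the optimal rate. Take $\alpha=3/2$. Let $h(k,\epsilon,l)$ be $1$ for $l\le k$, $-1$ for $k<l\le2k$, and $\epsilon$ for $l=2k+1$. Let the sojourn in $(k,\epsilon,k)$ last $k^2$, and all other sojourns $1$.

Then $\Xi$ is a multiple of $\epsilon$ and $\mathcal T=(\kappa+1)^2$, so $a_n\asymp n^{3/4}$. The stopped estimator is efficient at rate $n^{-3/8}$.

By the Dynkin–Lamperti theorem [7, XIV.3], the age and the residual duration of the excursion covering $n$, divided by $n$, converge in law to positive finite limits. So for this excursion $\kappa$ has exact order $n^{1/2}$ in probability, and $n$ falls in the long sojourn with probability tending to one. There $g(X_N)$ is a multiple of $\epsilon-\kappa$. By (21), the error of $\hat\vartheta$ has exact order $n^{-1/4}$.

**3.** Under either condition of Theorem 3(c), the set $C$ enters only the proofs. Otherwise it is needed to compute $\tilde\vartheta$. For an irreducible countable chain any state serves. On a general state space Lemma 1 shows that a suitable set exists, but we give no data-driven choice.

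**4.** Without (G) we obtain the optimal rate, but not the optimal constant. If $\pi$ is infinite, Assumption A requires integrability with respect to an infinite measure. This excludes parameters, such as a unit root, whose information is not integrable.
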